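# A Tight Time–Size Tradeoff for Learning Polyhedra by Polyhedra under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel and Vempala learn an intersection of $\mathrm{poly}(n)$ halfspaces in $\mathbb R^n$, with inverse-polynomial margin and error, in time $2^{\tilde O(\sqrt n)}$. Their hypothesis is an intersection of $2^{\tilde O(\sqrt n)}$ halfspaces. We determine how these two exponents trade off, assuming the randomized Exponential Time Hypothesis. For positive constants with $\alpha+\beta<1$, no algorithm running in time $2^{O(n^\beta)}$ learns intersections of $n$ halfspaces with margin $n^{-2}$ to error $1/n$ using an intersection of $2^{O(n^\alpha)}$ halfspaces. Conversely, a rebalanced version of their algorithm attains every pair $0<\alpha\le\beta$ with $\alpha+\beta>1$.

## 1 Introduction

When a concept class is too hard to learn properly, a standard remedy is to allow a larger hypothesis of the same kind. We study how much time this can save for polyhedra. The target is an unknown intersection of $k$ halfspaces in $\mathbb R^n$,

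$$
f(x)=\begin{cases}+1&\text{if } w_i\cdot x>\theta_i\text{ for every } i\in[k],\\ -1&\text{otherwise,}\end{cases}
$$

and the learner must also output an intersection of halfspaces. We call their number the *size* of the hypothesis.

Most algorithms for arbitrary distributions assume a margin $\rho$. Arriaga and Vempala [AV06] find a hypothesis of size $k$ in time exponential in $k/\rho^2$. Gottlieb, Kaufman, Kontorovich and Nivasch [GKKN18] remove $k$ from the exponent by allowing a logarithmic factor more halfspaces. Klivans and Servedio [KS08] obtain other bounds with polynomial threshold hypotheses. When $k$ and $1/\rho$ are large polynomials in $n$, none of these bounds is subexponential.

Patel and Vempala [PV26] handle this regime in time $2^{\tilde O(\sqrt n)}$. Their covering algorithm outputs a polyhedron, but its size bound is also $2^{\tilde O(\sqrt n)}$. For two halfspaces without a margin, Alman, Patel and Servedio [APS26] obtain a similar running time. Lu [Lu26] refines this to time $2^{O(s+n/s)}$ with a classifier described by $2^{O(s)}$ bits. Neither of these last two algorithms outputs a polyhedron.

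**Lower bounds.** Finding a consistent intersection of two halfspaces is NP-hard [Meg88, BR92]. Hardness persists if the hypothesis may use any constant number of halfspaces [ABFKP08], even for weak learning [KS11]. For growing $k$, a reduction from graph coloring gives hardness of approximating the smallest size, and running-time bounds under the Exponential Time Hypothesis (ETH) [GKKN18]. The negative examples in that reduction are basis vectors, so a hypothesis of size $n$ is always easy to find.

Statistical query and cryptographic lower bounds apply to arbitrary hypotheses [KS07, KS09, DV21, Tie24]. The strongest of them indicate that $2^{\tilde O(\sqrt n)}$ is the right running time. They do not say whether an algorithm with this running time could return a small polyhedron. We know of no earlier lower bound beyond $2^{\tilde O(\sqrt n)}$ for hypotheses of size $2^{n^{\Omega(1)}}$.

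**Our work.** The method of [PV26] can be rebalanced to produce about $2^s$ halfspaces in time $2^{\tilde O(s+n/s)}$. We show that, under randomized ETH, the powers of $n$ along this whole curve are optimal.

### 1.1 Results

**Theorem 1.1.** *Assume randomized ETH, and let $\alpha,\beta>0$ be constants with $\alpha+\beta<1$. No algorithm running in time $2^{O(n^\beta)}$ PAC learns intersections of at most $n$ halfspaces in $\mathbb R^n$ with margin $n^{-2}$ to error $1/n$ while outputting an intersection of $2^{O(n^\alpha)}$ halfspaces.*

Since size is at most running time, the following is immediate.

**Corollary 1.2.** *Assume randomized ETH and fix $\gamma\in(0,1/2)$. No learner for the problem in Theorem 1.1 that outputs an intersection of halfspaces achieves any of the following:*

1. *time $2^{O(n^{1/2-\gamma})}$;*
2. *time $2^{\tilde O(\sqrt n)}$ and size $2^{O(n^{1/2-\gamma})}$;*
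3. *time $2^{O(n^{1-\gamma})}$ and size $2^{n^{o(1)}}$.*

The first item shows from ETH alone, in its randomized form, that the exponent $1/2$ in [PV26] is optimal for polyhedral hypotheses. The second shows that their large hypothesis is unavoidable at that running time.

The matching upper bound follows from the argument of [PV26] with different parameters. Appendix A contains a short proof.

**Proposition 1.3.** *Let $k,\rho^{-1},\varepsilon^{-1}\le \mathrm{poly}(n)$ and $1\le s\le n$. Intersections of $k$ halfspaces with margin $\rho$ can be PAC learned to error $\varepsilon$ by an intersection of $2^s\,\mathrm{poly}(n)$ halfspaces in time $2^{O(s+(n/s)\log^2 n)}$.*

Theorem 1.1 uses inverse-polynomial error, a polynomially growing number of target halfspaces, and a hypothesis given by its list of halfspaces. We make no claim about constant error, constant $k$, or other representations.

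### 1.2 Technical Overview

From a formula of size $m$ and a parameter $s\le m$, we build a learning problem in dimension $n=s\,m^{1+o(1)}$. If the formula is satisfiable, a small polyhedron fits the data. Otherwise, each halfspace containing the positive examples excludes only a $2^{-s}$ fraction of the negative ones.

#### 1.2.1 From halfspaces to supports

The positive examples encode a linear relaxation in the style of Sherali and Adams [SA90]. A halfspace containing them describes consistent local distributions on small sets of variables. Some of these sets are designated *windows*, and each window has about $s$ possible values.

A negative example lists about $s$ random pairs of a window and a value. A halfspace can exclude it only if every listed value has almost zero probability. A satisfying assignment uses one value per window, so it has a good chance of doing this. For an unsatisfiable formula, we show that an $m^{-o(1)}$ fraction of all values have noticeable probability.

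Tightness imposes two budgets. There may be only $m^{1+o(1)}$ local distributions, which rules out ordinary parallel repetition. Each may have only $s\,m^{o(1)}$ outcomes, so we cannot even afford the joint distribution of two disjoint windows.

#### 1.2.2 Meeting the two budgets

First suppose that we had true distributions, of polynomial support, on *patches* of $m^{o(1)}$ bits. We hash the assignment up a tree using lossless condensers. Sparse distributions let us invert the hashes, so one value at the root decodes to a global assignment. After routing the constraints on a hypercube, $m^{1+o(1)}$ patches suffice to show that this assignment satisfies almost all of them.

We obtain the distribution on a patch from a window of short, independently seeded hashes of that patch. If the window takes few values, some hash is predictable from its predecessors. That hash lets us decode the patch. To compare overlapping patches, we change one entry of the window at a time. Thus we only need joint distributions on one window and four further variables.

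Routing constraints through a structured graph is standard in PCP constructions [PS94, DM11]. Dispersers and hashing have been used to prove hardness of monotone minimization problems by Umans [Uma99] and Marx [Mar13]. Conditioning until a variable becomes predictable is familiar from rounding hierarchies [BRS11, RT12].

## 2 Preliminaries

**Notation.** Logarithms are base 2, and $d_{\rm TV}$ is total variation distance. For a vertex $a$ of a Boolean cube, $N[a]$ consists of $a$ and its neighbors. Juxtaposition of strings denotes concatenation. The size $m$ of a formula is its number of variables plus clauses. We assume $m$ is sufficiently large and write $\lambda=\log m$.

### 2.1 PAC Learning and Margins

A learner receives independent examples $(x,f(x))$ with $x\sim\mathcal D$. With probability at least $3/4$, it must output a hypothesis of error at most $\varepsilon$. Examples are rational vectors of polynomial bit length. Output halfspaces have rational coefficients and may be open or closed.

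We use the margin of [PV26]. Let $\|w_i\|_2=1$ and $R=\sup_{x\in\mathrm{supp}(\mathcal D)}\|x\|_2$. The margin is at least $\rho$ if each negative point $x$ in the support satisfies $w_i\cdot x-\theta_i\le-\rho R$ for some $i$.

### 2.2 Satisfiability on the Hypercube

Randomized ETH asserts that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{cN}$. By sparsification [IPZ01], it excludes time $2^{o(m)}$ for formulas of size $m$.

We use the quasilinear PCP theorem together with the usual reduction to bounded occurrence.

**Theorem 2.1** ([BS08, Din07, PY91]). *A 3CNF formula of size $m$ can be transformed in polynomial time into one with $m\,\mathrm{polylog}(m)$ clauses in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates an $\Omega(1)$ fraction of the output clauses.*

**Lemma 2.2.** *There is a constant $C$ with the following property. Given a formula $\varphi$ of size $m$ and an integer $A\ge\lambda+C\log\lambda$, we can construct in time $2^{O(A)}$ one test for each $a\in\{0,1\}^A$. The tests apply to labelings of the cube by $2A$-bit strings. The test at $a$ is a conjunction of constraints, each on at most three bits of the labels in $N[a]$.*

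*If $\varphi$ is satisfiable, some labeling passes every test. Otherwise, every labeling fails an $\Omega(1/A)$ fraction of the tests.*

*Proof.* Apply Theorem 2.1 and take disjoint copies to obtain between $2^{A-3}$ and $2^{A-2}$ clauses. Give each clause its own string $b\in\{0,1\}^{A-2}$, and place its variable occurrences at $b00,b01,b10$. Let $\pi$ be a permutation of the cube that cycles through the occurrences of each variable and fixes unused vertices. By Beneš routing [Ben64], $\pi=\pi_{2A-1}\circ\cdots\circ\pi_1$, where each $\pi_j$ is a permutation with $\pi_j(a)\in N[a]$.

Write the label at $a$ as $(x_a^0,\dots,x_a^{2A-1})$. The test at $a$ checks that $x^j_{\pi_j(a)}=x_a^{j-1}$ for all $j$, and that $x_a^{2A-1}=x_a^0$. At $a=b00$ it also checks the clause placed there, using the bits $x^0$. A satisfying assignment, copied along the routes, passes every test.

If $t$ tests fail, at most $2At$ vertices have $x^0_{\pi(a)}\ne x^0_a$. Assign each variable the value of its first occurrence. By bounded occurrence, this violates $O(At)$ clauses. For unsatisfiable $\varphi$, it follows that $t=\Omega(2^A/A)$. ∎

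### 2.3 Lossless Hashing

A family of functions $(g_y)$ is *$(L,\delta)$-lossless* if, for a uniform seed $y$,
$$
\mathbb E_y|g_y(S)|\ge(1-\delta)|S|\qquad\text{whenever } |S|\le L.
$$

**Theorem 2.3** ([GUV09, Theorem 3.3]). *Let $\mathbb F$ be a finite field of characteristic two, and let $b,\kappa\ge1$ and $h\ge2$ be integers. There is an $(h^\kappa,\,bh\kappa/|\mathbb F|)$-lossless family $g_y:\mathbb F^b\to\mathbb F^\kappa$, indexed by $y\in\mathbb F$. It is computable in time $\mathrm{poly}(b,\kappa,\log h,\log|\mathbb F|)$.*

We need a version for distributions. Its proof uses a grouping argument common in sparse recovery [BGIKS08].

**Lemma 2.4.** *Let $(g_y)$ be $(L,\delta)$-lossless, with $L$ a positive integer. Let $U$ be a random input independent of $y$, and let $S^*$ consist of its $L$ most probable values. There are maps $e_y$ such that:*

*(a) $\Pr[U\in S^*\text{ and }e_y(g_y(U))\ne U]\le\delta$.*

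*(b) For any sets $S_y$ of size at most $\delta L$, we have $\Pr[U\notin S^*\text{ and }g_y(U)\in S_y]\le2\delta$.*

*Proof.* Order the inputs by their probabilities $p_1\ge p_2\ge\cdots$, and let $e_y$ return the first preimage in this order. Let $c_i$ be the probability over $y$ that input $i$ collides with an earlier input. Losslessness gives $\sum_{i\le j}c_i\le\delta j$ for every $j\le L$. Summation by parts yields $\sum_{i\le L}p_ic_i\le\delta$, which proves (a).

For (b), split the ordered inputs into consecutive groups $B_1=S^*,B_2,\dots$ of size $L$, with the last possibly smaller. At most $|S_y|+|B_i|-|g_y(B_i)|$ members of $B_i$ hash into $S_y$. This quantity has expectation at most $2\delta L$. For $i\ge2$, each member of $B_i$ has probability at most $\Pr[U\in B_{i-1}]/L$. Summing over $i\ge2$ proves (b). ∎

### 2.4 Pseudo-distributions

Fix a family of sets of variables, called *blocks*, that is closed under taking subsets. A *pseudo-distribution* assigns a probability distribution to each block, and these distributions agree on intersections. Events involving one block therefore have well-defined probabilities.

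Suppose that every set of at most $t$ variables from a set $\mathcal V$ is a block. We use two consequences of consistency.

First, conditioning on the values of $j$ variables of $\mathcal V$ gives a pseudo-distribution on the subsets of $\mathcal V$ of size at most $t-j$.

Second, variables can be read adaptively. For a decision tree of depth at most $t$, give each leaf the probability of its partial assignment. These probabilities sum to one, as one sees by summing from the leaves upward. The same summation shows that several trees can be run jointly with the correct marginals, provided that any choice of one leaf from each involves at most $t$ distinct variables.

## 3 Hardness of Learning with Few Halfspaces

### 3.1 The Hard Instance

The following lemma describes the reduction. All $o(1)$ terms tend to zero with $m$, uniformly in $s$.

**Lemma 3.1.** *Given a formula $\varphi$ of size $m$ and an integer $1\le s\le m$, we can construct in polynomial time a dimension $n$ with $sm\le n\le s\,m^{1+o(1)}$, a set $P\subset\mathbb Q^n$ with $|P|\le n/4$, and an efficiently samplable distribution $\mathcal N$ on $\mathbb Q^n$ such that:*

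*(i) If $\varphi$ is satisfiable, an intersection of at most $n$ halfspaces contains $P$ and excludes the support of $\mathcal N$ with margin $n^{-2}$.*

*(ii) If $\varphi$ is unsatisfiable, every halfspace containing $P$ excludes at most a $2^{-s}$ fraction of $\mathcal N$.*

*Proof of Theorem 1.1.* Suppose such a learner exists. Since size is at most running time, we may assume $\alpha\le\beta$. Choose a rational $\alpha'$ with $\alpha<\alpha'<\min\{1/2,1-\beta\}$, and apply Lemma 3.1 with $s=\lceil m^{\alpha'/(1-\alpha')}\rceil$. Then
$$
n=m^{1/(1-\alpha')+o(1)},\qquad n^\beta=o(m),\qquad n^\alpha=o(s).
$$

Run the learner, stopping it at its time bound, on the equal mixture of the uniform distribution on $P$, labeled $+1$, and $\mathcal N$, labeled $-1$. Accept if its hypothesis has size at most $2^{s-2}$, contains $P$, and excludes at least half of 1000 fresh samples from $\mathcal N$.

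Suppose $\varphi$ is satisfiable. Each point of $P$ has mass at least $2/n$. A hypothesis of error at most $1/n$ therefore contains $P$ and excludes at least a $1-2/n$ fraction of $\mathcal N$. So we accept with probability at least $2/3$.

If $\varphi$ is unsatisfiable, a hypothesis passing the first two checks excludes at most a quarter of $\mathcal N$. So we accept with probability less than $1/3$. The procedure takes time $2^{o(m)}$, contradicting randomized ETH. ∎

### 3.2 Proof of Lemma 3.1

We derive Lemma 3.1 from the following statement, which is proved in Sections 3.3–3.5.

**Lemma 3.2.** *Given $\varphi$ and $s$ as above, we can construct the following in polynomial time:*

- *variables with values in an $\mathbb F_2$-vector space $\Sigma$ of cardinality $q\ge2$;*
- *an integer $r\ge1$ and a rational $\delta\in(0,1)$ with $q^{r+4}/\delta\le s\,m^{o(1)}$;*
- *$m^{1+o(1)}$ blocks of at most $r+4$ variables, and $m^{1+o(1)}$ constraints, each on one block;*
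- *an efficiently samplable distribution on windows, which are ordered blocks of size $r$.*

*Call a value of a window **visible** under a pseudo-distribution if its probability is at least $\delta q^{-r}$. Then:*

*(i) If $\varphi$ is satisfiable, there are $q^r$ assignments satisfying all constraints on which each window takes pairwise distinct values.*

*(ii) If $\varphi$ is unsatisfiable and a pseudo-distribution violates each constraint with probability at most $\delta$, then a random window has at least $2s$ visible values in expectation.*

*Proof of Lemma 3.1.* Consider the real vector space spanned by the functions of an assignment that depend on one block. The $\pm1$-valued characters depending on one block form a basis, so its dimension is at most $s\,m^{1+o(1)}$. Identify each function $F$ with its vector of Fourier coefficients. Then $\|F\|_2\le\max|F|$. For each assignment $\omega$, the vector $w_\omega$ of character values satisfies $w_\omega\cdot F=F(\omega)$.

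An *atom* is an event specifying the values of all variables in one block. Put
$$
B=q^{r+4},\qquad M'=4B/\delta,\qquad M=8B^2/\delta.
$$
The set $P$ consists of:

- the zero function;
- the function $M\mathbf 1_E$ for each atom $E$;
- the function $-M\mathbf 1_V$ for each constraint, where $V$ is the event that it is violated.

To sample from $\mathcal N$, independently choose $q^r-1$ random windows $W_i$ and uniform values $z_i\in\Sigma^r$. Let $E_i$ be the atom $\{W_i=z_i\}$, and output
$$
F=M'\sum_i\mathbf 1_{E_i}-\mathbf 1. \tag{1}
$$
Finally, pad with zero coordinates so that $n\ge\max\{sm,4|P|\}$.

**The satisfiable case.** Use the halfspaces $w_\omega\cdot x>-1/2$ for the $q^r\le n$ assignments from Lemma 3.2(i). They all contain $P$. Each $E_i$ holds for at most one of these assignments. Hence one of them avoids every $E_i$ and has $F(\omega)=-1$.

Every example has norm at most $M\le s^2m^{o(1)}\le n^{1+o(1)}$, and $\|w_\omega\|_2\le\sqrt n$. The margin is therefore at least $1/(2M\sqrt n)\ge n^{-2}$.

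**The unsatisfiable case.** Consider a halfspace $u(x)\ge-\theta$, or $u(x)>-\theta$, that contains $P$. Here $u$ is linear. We have
$$
\theta\ge0,\qquad u(\mathbf 1_E)\ge-\theta/M,\qquad u(\mathbf 1_V)\le\theta/M.
$$
Any excluded point satisfies both $u(F)\le-\theta$ and $u(F)<0$. We may assume that some point of the form (1) is excluded. Since $M'B/M=1/2$, this gives $u(\mathbf 1)\ge\theta/2$ and $u(\mathbf 1)>0$. Rescale so that $u(\mathbf 1)=1$, and hence $\theta\le2$.

Let $\eta=2B/M=\delta/(4B)$, and define
$$
\mu=\frac{u+\eta\,\mathbb E_{\rm unif}}{1+\eta},
$$
where $\mathbb E_{\rm unif}$ averages over all assignments. Every atom has uniform probability at least $1/B$, so $\mu$ is nonnegative on atoms. It therefore defines a pseudo-distribution. Each constraint is violated with probability at most $2/M+\eta\le\delta$.

If $E_i$ specifies a visible value, then $u(\mathbf 1_{E_i})\ge\delta/B-\eta$. The other atoms in (1) contribute at least $-2B/M=-\eta$ in total. In that case
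$$
u(F)\ge M'(\delta/B-2\eta)-1=1,
$$
so $F$ is not excluded. By Lemma 3.2(ii), the probability that no $E_i$ is visible is at most
$$
(1-2s/q^r)^{q^r-1}\le e^{-s}\le 2^{-s}. \qquad ∎
$$

### 3.3 Gluing Sparse Local Distributions

Let $d=\lceil\lambda^{0.1}\rceil$ and $D=2^d$. Apply Lemma 2.2 with the smallest admissible $A$ divisible by $d$, and write $A=Jd$. Thus $2^A=m^{1+o(1)}$ and $J=O(\lambda^{0.9})$.

Set $\kappa=\lceil3\lambda\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with at least $2D\kappa^2\lambda^5$ elements. Theorem 2.3 with $h=2$ gives a $(2^\kappa,\lambda^{-5})$-lossless family
$$
G_y:(\mathbb F^\kappa)^D\to\mathbb F^\kappa,\qquad y\in\mathbb F.
$$

**The circuit.** For $0\le i\le J$, a *node* of level $i$ is a pair $(v,a)$ with $v\in\mathbb F^i$ and $a\in\{0,1\}^{(J-i)d}$. It has a value $T(v,a)\in\mathbb F^\kappa$. The values at level zero are the inputs, and the first $2A$ bits of $T(\emptyset,a)$ form the label at $a$. The other values are defined by
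$$
T(vy,a)=G_y(\mathrm{ch}(v,a)),\qquad \mathrm{ch}(v,a)=\big(T(v,ae)\big)_{e\in\{0,1\}^d}. \tag{2}
$$
Implement each instance of (2) by its own Boolean subcircuit of fan-in two. The *circuit constraints* are the gate equations and the constraints in the tests of Lemma 2.2. Each involves at most three wires.

**Patches.** A patch is a set of wires. There are two kinds.

- For a node $(v,a)$, the *small patch* $\Pi(v,a)$ consists of the wires of $T(v,a')$ for all $a'\in N[a]$.
- For $i\in[J]$, $v\in\mathbb F^{i-1}$ and $a\in\{0,1\}^{(J-i)d}$, the *large patch* $\Gamma(v,a)$ consists of the subcircuits computing $T(vy,a')$ for all $y\in\mathbb F$ and $a'\in N[a]$, including their inputs and outputs.

An assignment to a patch is *valid* if it satisfies all circuit constraints within that patch.

The large patch $\Gamma(v,a)$ contains every $\Pi(vy,a)$ and every $\Pi(v,ae)$. We call each such pair of a small and a large patch a *link*.

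Every patch has at most $K=2^{O(\lambda^{0.1})}$ wires. The number of nodes at any level is at most
$$
|\mathbb F|^J=2^A\lambda^{O(J)}=m^{1+o(1)}.
$$
So there are $m^{1+o(1)}$ patches and links.

Given $v\in\mathbb F^J$ and $a\in\{0,1\}^A$, let $a^{(i)}$ be the prefix of $a$ of length $(J-i)d$. Put $\Pi_i=\Pi(v_{\le i},a^{(i)})$ and $\Gamma_i=\Gamma(v_{<i},a^{(i)})$. These form a chain of $2J$ links:
$$
\Pi_J\subseteq\Gamma_J\supseteq\Pi_{J-1}\subseteq\cdots\subseteq\Gamma_1\supseteq\Pi_0. \tag{3}
$$
A *random link* is a uniform link of this chain for uniform $v$ and $a$.

**Lemma 3.3.** *Suppose $\varphi$ is unsatisfiable. For every patch $\Lambda$, let $\nu_\Lambda$ be a distribution on its assignments with support size at most $m^2$. Define the defect of a link $(\Pi,\Gamma)$ to be*
$$
d_{\rm TV}(\nu_\Gamma|_\Pi,\nu_\Pi)+\nu_\Gamma(\text{invalid}).
$$
*Then a random link has expected defect at least $\lambda^{-3}$.*

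*Proof.* We first choose one decoder for each node above level zero. For a large-patch index $(v,a')$, average the distributions of $\mathrm{ch}(v,a')$ under $\nu_{\Gamma(v,a)}$ over all $a\in N[a']$. This mixture has support size at most $(A+1)m^2\le2^\kappa$. Lemma 2.4(a) gives decoders $e_{vy,a'}$ that invert $G_y$ on the mixture with error at most $\lambda^{-5}$, on average over $y$.

On any one component of the mixture, the error is at most $(A+1)\lambda^{-5}$. Thus, under $\nu_{\Gamma(v,a)}$ and on average over $y$, the probability that any decoder $e_{vy,a'}$ with $a'\in N[a]$ errs is at most
$$
(A+1)^2\lambda^{-5}. \tag{4}
$$

Now choose $v\in\mathbb F^J$ uniformly and draw a value for the root $(v,\emptyset)$ from $\nu_{\Pi(v,\emptyset)}$. Apply the decoders from the root downward, following the prefixes of $v$. This produces a labeling of the whole cube.

Fix $v$ and a vertex $a$, and consider the chain (3). Let $\Delta_i$ be the total variation distance between $\nu_{\Pi_i}$ and the distribution of the decoded values on $\Pi_i$. Then $\Delta_J=0$.

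The decoded values on $\Pi_{i-1}$ are a fixed function $\Phi_i$ of those on $\Pi_i$. For an assignment drawn from $\nu_{\Gamma_i}$, the function $\Phi_i$ maps its restriction to $\Pi_i$ to its restriction to $\Pi_{i-1}$, unless the assignment is invalid or a decoder errs. Applying a function cannot increase total variation distance. Hence $\Delta_{i-1}-\Delta_i$ is at most the sum of the two link defects at $\Gamma_i$ and the decoding error. The patch $\Gamma_i$ does not depend on $v_i$, so (4) bounds this error on average.

The decoded labeling fails the test at $a$ with probability at most $\Delta_0$ plus the defect of $(\Pi_0,\Gamma_1)$. If the expected defect were less than $\lambda^{-3}$, the expected fraction of failed tests would be at most
$$
4J\lambda^{-3}+J(A+1)^2\lambda^{-5}=O(\lambda^{-2}).
$$
This contradicts Lemma 2.2. ∎

### 3.4 Reading a Patch through a Window

Set
$$
\delta=2^{-\lceil\lambda^{0.2}\rceil},\qquad \kappa'=\lceil\lambda^{0.2}\rceil,\qquad |\mathbb F'|=2^{\lceil\lambda^{0.3}\rceil},\qquad \Sigma=(\mathbb F')^{\kappa'}.
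$$
Then $q=|\Sigma|=2^{\Theta(\lambda^{0.5})}$. Apply Theorem 2.3 with $h=\delta^2|\mathbb F'|$. Since $2\kappa'^2\delta^2\le\delta$, we obtain an $(L_0,\delta)$-lossless family
$$
g_y:\Sigma^2\to\Sigma,\qquad y\in\mathbb F',\qquad L_0=\delta^{2\kappa'}q.
$$

Let $H=\lceil\log K\rceil$ and $\ell=\delta^HL_0$, so that $q/\ell=2^{O(\lambda^{0.4})}$. Let $r$ be the least integer with
$$
L:=\delta\ell^r\ge2\lambda^4s.
$$
Then $r=O(\lambda^{0.5})$ and
$$
q^{r+4}/\delta=\ell^r(q/\ell)^rq^4/\delta\le s\,2^{O(\lambda^{0.9})}. \tag{5}
$$

**Variables and constraints.** All variables take values in $\Sigma$.

1. Each wire $t$ has a variable $X_t$, whose first bit represents the wire. We impose the circuit constraints on these bits.
2. Each patch $\Lambda$ has a complete binary tree of height $H$. Its leaves are labeled by the wires of $\Lambda$, each at least once. A tree vertex $\xi$ of height $j$ has a variable $Z_{\xi,\sigma}$ for every $\sigma\in(\mathbb F')^j$. At a leaf, this is the wire variable itself. If $\xi$ has children $\xi_0,\xi_1$, we impose
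$$
Z_{\xi,\sigma y}=g_y(Z_{\xi_0,\sigma},Z_{\xi_1,\sigma}).
$$
3. There are *masks* $C_1,\dots,C_r$, shared by all patches. For each patch $\Lambda$, seed $\sigma\in(\mathbb F')^H$ and $j\in[r]$, there is an *output* $Y_{\Lambda,\sigma,j}$ with the constraint
$$
Y_{\Lambda,\sigma,j}=Z_{\mathrm{root}(\Lambda),\sigma}+C_j.
$$

**Blocks and windows.** The *scope* of a link consists of the masks and all wire, tree and output variables of its two patches. It has $2^{O(\lambda^{0.4})}$ variables. A *block* is any set of at most $r+4$ variables from one scope. Each link thus contributes $2^{O(\lambda^{0.9})}$ blocks. In total there are $m^{1+o(1)}$ blocks and constraints, and every constraint lies in a block.

For a link $(\Pi,\Gamma)$, a *window of type $i\in\{0,\dots,r\}$* is a tuple
$$
W=(Y_1,\dots,Y_r),\qquad
Y_j=\begin{cases}Y_{\Pi,\sigma_j,j}&j\le i,\\ Y_{\Gamma,\sigma_j,j}&j>i.\end{cases}
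$$
It *covers* a wire if that wire belongs to the patch of every entry. A *random window* uses a random link, a uniform type, and independent uniform seeds.

The first step is to show that, whenever a tree variable lies in a short list, it almost determines each leaf below it.

**Lemma 3.4.** *Consider a pseudo-distribution defined on all sets of at most four variables of one tree. Let $\xi$ have height $j$, and fix a leaf below it, labeled $t$. For each $\sigma\in(\mathbb F')^j$, let $S_\sigma\subseteq\Sigma$ have size at most $\delta^jL_0$. There are maps $\psi_\sigma:\Sigma\to\Sigma$ such that*
$$
\mathbb E_\sigma\Pr\big[Z_{\xi,\sigma}\in S_\sigma\text{ and }\psi_\sigma(Z_{\xi,\sigma})\ne X_t\big]\le3j\delta+\zeta.
$$
*Here $\zeta$ is the sum, over the $j$ internal vertices on the path to the leaf, of the probability that the constraint at that vertex is violated for a uniform seed.*

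*Proof.* We use induction on $j$. For $j=0$, take the identity map. Otherwise, suppose without loss of generality that the leaf lies below $\xi_0$.

Fix $\sigma\in(\mathbb F')^{j-1}$. The pair $U=(Z_{\xi_0,\sigma},Z_{\xi_1,\sigma})$ has a distribution that does not depend on the last seed $y$. Apply Lemma 2.4 with list size $\delta^{j-1}L_0$ and sets $S_{\sigma y}$. We obtain a set $S_\sigma^*$ of at most $\delta^{j-1}L_0$ pairs and maps $e_{\sigma y}$. Except with probability $3\delta$ over $y$ and $U$,
$$
g_y(U)\in S_{\sigma y}\quad\Longrightarrow\quad U\in S_\sigma^*\ \text{ and }\ e_{\sigma y}(g_y(U))=U. \tag{6}
$$

Apply the induction hypothesis at $\xi_0$ to the first-coordinate projections of the sets $S_\sigma^*$, obtaining maps $\psi_\sigma$. Define $\psi_{\sigma y}(z)$ by applying $\psi_\sigma$ to the first coordinate of $e_{\sigma y}(z)$.

The bad event at $\xi$ requires a violation of the constraint at $\xi$, a failure of (6), or the bad event at $\xi_0$. All three events involve only $Z_{\xi,\sigma y}$, $U$ and $X_t$. A union bound in their joint distribution completes the induction. ∎

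From now on, fix a pseudo-distribution that violates each constraint with probability at most $\delta$. For a value $z$ of a window $W$, call position $j$ *predictable* if
$$
\Pr[Y_j=z_j\mid Y_{<j}=z_{<j}]\ge1/\ell.
$$
Call $z$ *undecided* if no position is predictable, and *decided* otherwise. By the chain rule, each undecided value has probability less than $\ell^{-r}$.

We use the following procedure in the analysis. Ties are broken by a fixed order.

> **Read$(W)$**
>
> 1. Read the value of $W$.
> 2. If it is undecided, guess zero for each covered wire.
> 3. Otherwise, let $j$ be its first predictable position and read $C_j$. For each covered wire $t$, guess the most probable value of $X_t$ given $W$ and $C_j$.

The procedure depends on $W$, but not on the link from which $W$ was drawn.

**Lemma 3.5.** *Fix a link, a type, and a wire $t$ covered by windows of that type. On average over the seeds, the probability that $W$ is decided and Read$(W)$ guesses $X_t$ incorrectly is at most*
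$$
\delta_1:=r(4H+1)\delta.
$$

*Proof.* Fix a position $j$ and the seeds before it. Let $\Lambda$ be the patch at position $j$. Condition on $Y_{<j}=z_{<j}$ and $C_j=c$. This fixes at most $r$ variables, so Lemma 3.4 applies to the conditioned pseudo-distribution.

For each seed $\sigma$, at most $\ell$ values of $Y_{\Lambda,\sigma,j}$ make position $j$ predictable. Let $S_\sigma$ be this set of values translated by $c$. Apply Lemma 3.4 at the root of $\Lambda$, and consider the guess $\psi_\sigma(Y_j+c)$. If position $j$ is predictable and this guess is wrong, then either the output constraint is violated or the bad event of Lemma 3.4 occurs.

Now average over $z_{<j}$ and $c$. Each conditional violation probability averages to at most $\delta$. So, on average over $\sigma$, the probability that position $j$ is predictable and this guess is wrong is at most $3H\delta+H\delta+\delta$.

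The event that $j$ is the first predictable position is determined by $W$. On this event, the guess made by Read$(W)$ is at least as accurate as any other function of $(W,C_j)$. Summing over $j$ proves the lemma. ∎

### 3.5 Proof of Lemma 3.2

The size bounds follow from (5) and the count of blocks above. The construction takes polynomial time.

Suppose first that $\varphi$ is satisfiable. Choose a labeling that passes every test, and evaluate the circuit and all trees on it. Each choice of masks $c\in\Sigma^r$ then gives an assignment satisfying all constraints. Every window takes the value $z_0+c$ for some $z_0$ independent of $c$. This proves (i).

For (ii), call a window *wide* if it has more than $L$ visible values. Let $p$ be the probability that a random window is wide. The invisible values of any window have total probability at most $\delta$. Hence a window that is not wide is undecided with probability at most
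$$
L\ell^{-r}+\delta=2\delta. \tag{7}
$$

For each patch $\Lambda$, independently choose $r$ uniform seeds. Let $W_\Lambda$ be the window whose entries all come from $\Lambda$ and use these seeds. Let $\nu_\Lambda$ be the distribution of the wire assignment given by the first bits of the guesses of Read$(W_\Lambda)$. Its support has size at most $q^{r+1}\le m^2$. So Lemma 3.3 applies for every choice of seeds. We now bound the defects from above, in expectation over the seeds.

Fix a link $(\Pi,\Gamma)$. Let $W_i$ consist of the first $i$ entries of $W_\Pi$ and the last $r-i$ entries of $W_\Gamma$. Thus $W_0=W_\Gamma$ and $W_r=W_\Pi$, and each $W_i$ is a window of type $i$ with independent uniform seeds. Let $u_i$ be the probability that $W_i$ is undecided, averaged over the seeds.

**Consistency.** Run Read$(W_{i-1})$ and Read$(W_i)$ jointly. Together they read at most $r+1$ outputs and two masks. This leaves room to read any one $X_t$ with $t\in\Pi$. By Lemma 3.5, the probability that both windows are decided but their guesses for $X_t$ differ is at most $2\delta_1$ on average.

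A union bound over $t$ shows that their guesses on $\Pi$ differ with probability at most $u_{i-1}+u_i+2K\delta_1$. Summing over $i$ gives
$$
\mathbb E\,d_{\rm TV}(\nu_\Gamma|_\Pi,\nu_\Pi)\le2\sum_{i=0}^ru_i+2rK\delta_1. \tag{8}
$$

**Validity.** There are $O(K^3)$ distinct circuit constraints within $\Gamma$. Running Read$(W_\Gamma)$ and reading the wires of one constraint involves at most $r+4$ variables. If the guesses violate that constraint, then a guess is wrong or the wire variables violate it. Therefore
$$
\mathbb E\,\nu_\Gamma(\text{invalid})\le u_0+O(K^3)(3\delta_1+\delta). \tag{9}
$$

**Conclusion.** Average (8) and (9) over a random link. By (7), the expectation of $\sum_i u_i$ is at most $(r+1)(p+2\delta)$. Since $K=2^{O(\lambda^{0.1})}$, all terms containing $\delta$ or $\delta_1$ are $2^{-\Omega(\lambda^{0.2})}$. Lemma 3.3 now gives
$$
\lambda^{-3}\le3(r+1)p+2^{-\Omega(\lambda^{0.2})}.
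$$
As $r=O(\lambda^{0.5})$, we conclude that $p\ge\lambda^{-4}$. A random window therefore has at least $pL\ge2s$ visible values in expectation. ∎

## A The Matching Upper Bound

The idea of guessing several negative examples cut off by the same target halfspace is due to [PV26]. We replace their volume estimate with a count of grid points.

*Proof of Proposition 1.3.* Draw $S$ examples, with $S$ chosen below, and scale them into the unit ball. The sample then has margin $\rho$ with $R=1$, after halving $\rho$ if necessary to keep the scaling rational. If the sample has only one label, output the corresponding constant hypothesis.

Otherwise, maintain the set $N$ of negative examples not yet excluded. In one trial, draw $t$ independent uniform points from $N$. Use linear programming to look for $(w,\theta)\in[-1,1]^{n+1}$ such that $w\cdot x\ge\theta$ on every positive example and $w\cdot x\le\theta-\rho$ on the $t$ chosen points. Some target halfspace excludes at least a $1/k$ fraction of $N$ with margin $\rho$. So the program is feasible with probability at least $k^{-t}$.

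When it is feasible, round $(w,\theta-\rho/2)$ to a grid of spacing $\rho/(4(n+1))$. The resulting halfspace contains every positive example and excludes the chosen points. The grid has $G=(n/\rho)^{O(n)}$ elements. Set $t=\lceil\log(2G)/s\rceil$.

Call a grid halfspace *weak* if it excludes less than a $2^{-s}/k$ fraction of $N$. The probability that some weak halfspace excludes all $t$ points is at most
$$
G\,(2^{-s}/k)^t\le k^{-t}/2.
$$
Each trial therefore finds a halfspace that is not weak with probability at least $k^{-t}/2$. When this happens, add it to the hypothesis and update $N$.

After $T=O(k2^s\log S)$ successful trials, the hypothesis is consistent with the sample. Intersections of $T$ halfspaces have VC dimension $O(nT\log(2T))$. By the bound for consistent learners [BEHW89], some $S=\mathrm{poly}(n,k,2^s,1/\varepsilon)$ gives error at most $\varepsilon$ with probability $7/8$.

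The expected number of trials is at most $2Tk^t$. Stopping after $16Tk^t$ trials adds at most $1/8$ to the failure probability. For $k,\rho^{-1},\varepsilon^{-1}\le\mathrm{poly}(n)$, the size is $2^s\,\mathrm{poly}(n)$ and the running time is $2^{O(s+(n/s)\log^2n)}$. ∎
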